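# Finite Perturbation Theory and Stability Radii for the Best Multilinear Rank Approximation of a Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite perturbations of the best multilinear rank approximation of a real tensor of order $d$ are analyzed, assuming a nonsingular Hessian. Let $\sigma$ be the smallest mode singular value of the core and $\mu\in(0,1]$ the smallest eigenvalue of the normalized Hessian. It is shown that a best approximation persists as a nondegenerate local optimum, with explicit error bounds, under every perturbation of norm at most $\mu^{3/2}\sigma/(100(d+1))$. No condition on the dimensions or the residual is needed. Corresponding radii are derived for optima that are only local, and for the preservation of a unique global optimum. For $d\ge3$, rank-one examples with small gaps show that all three radii are optimal in the worst case, up to absolute constants. In the first order bound of Eldén and Savas, the dimension-dependent constant is removed and the condition number of the core is replaced by its square root, which is the smallest possible power.

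**Key words.** tensor, multilinear rank, best approximation, perturbation theory, gap, higher order optimality conditions, Grassmann manifold

**AMS subject classifications.** 15A69, 65F99, 65K10, 47A55

## 1. Introduction

Let $\mathbb M$ be the set of tensors in $\mathbb R^{n_1\times\cdots\times n_d}$ of multilinear rank at most $(r_1,\dots,r_d)$, where $d\ge2$ and $1\le r_k<n_k$. The approximation problem

$$\min_{\mathcal B\in\mathbb M}\|\mathcal A-\mathcal B\| \tag{1.1}$$

is a standard tool in signal processing, chemometrics, and data analysis [6, 14]. When $\mathcal A$ is replaced by $\mathcal A+\mathcal E$, one needs to know how far the solution moves, and for how large $\mathcal E$ the estimate is valid. For matrices, the singular value gap answers both questions [19].

For tensors, first order analyses were given by De Lathauwer [5] and by Eldén and Savas [7]. The main result of the latter paper, [7, Theorem 5.3], concerns a local optimum for $d=3$. It bounds the change $D$ of the subspaces, to first order, by

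$$\|D\|\lesssim c\,\frac{\kappa}{\gamma}\,\bigl(\|\mathcal E_\emptyset\|+\|\mathcal E_1\|+\|\mathcal E_2\|+\|\mathcal E_3\|\bigr). \tag{1.2}$$

Here $\gamma$ is a gap derived from the Hessian, $\kappa$ is the condition number of the core, $c$ depends on the dimensions, and the terms in parentheses are blocks of $\mathcal E$. Breiding and Vannieuwenhoven [3] determined the first order condition number of approximation from any smooth manifold; see also [15], and [11] for the curvature of the manifold in (1.1). In our notation their condition number is $1/\mu$. These results do not quantify how small $\mathcal E$ must be.

Finite bounds are known for special tensors. Luo, Raskutti, Yuan, and Zhang [16] treat the case $\mathcal A\in\mathbb M$, where their bounds have better constants than ours and cover all Schatten norms. Auddy and Yuan [1] treat orthogonally decomposable tensors. Uniqueness of a best rank-one approximation, and its invariance under certain perturbations, are studied in [13].

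In this paper we prove a finite perturbation theorem for any nondegenerate local optimum of any tensor. Under explicit conditions on $\mathcal E$, and for every order $d$,

$$\|D\|\le\frac{\epsilon}{(1-\omega)g}\le\sqrt{\frac{d+3}{2}}\;\frac{\sqrt\kappa}{\gamma}\;\frac{\epsilon}{1-\omega}. \tag{1.3}$$

Here $\epsilon$ is the norm of the tangential part of $\mathcal E$, the gap $g$ reduces to the singular value gap for matrices, and $\omega\le1/2$ tends to zero with $\mathcal E$. The power of $\kappa$ cannot be lowered.

Our main concern is the range of validity. We obtain the three radii

$$\frac{\mu^{2}\sigma}{100\,\beta\,(d+1)^{3/2}},\qquad \frac{\mu^{3/2}\sigma}{100(d+1)},\qquad \frac{\mu_*\,\mu^{1/2}\sigma}{100(d+1)}. \tag{1.4}$$

Within the first, a local optimum persists; $\beta\ge1$ measures the size of the residual. Within the second, a global optimum persists as a local one. Within the third, a unique global optimum remains unique and global; $\mu_*\le\mu$ is a global version of $\mu$. For every $d\ge3$, $\mu\le1/30$, $\mu_*\le\mu/30$, and $\beta\ge1$, we construct tensors for which these radii are attained up to absolute constants.

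The key observation is that global optimality alone bounds every term of degree three or more in the objective function, independently of the dimensions and the residual. It also forces the cubic term to be small wherever the Hessian is small. The second step adapts an argument for nonnegative functions from [9, 10]. Measuring derivatives in the Hessian norm is an idea from [17], and the exponents $2$ and $3/2$ are those of the classical fold and cusp [18].

Section 2 fixes the notation. Coordinates and gaps are introduced in section 3, and higher order optimality conditions are derived in section 4. Section 5 treats the matrix and rank-one cases and then the general theory. Section 6 contains the conclusions.

## 2. Tensor concepts and identities

We follow the notation of [7]. Multiplication of all mode-$k$ fibers of $\mathcal A$ by a matrix $U$ is written $(U)_k\cdot\mathcal A$, and $\mathcal A\cdot(U)_k=(U^T)_k\cdot\mathcal A$. Products in all modes are written $(U_1,\dots,U_d)\cdot\mathcal A$ and $\mathcal A\cdot(U_1,\dots,U_d)$. The mode-$k$ matricization is $A^{(k)}$, and $\langle\mathcal A,\mathcal B\rangle_{-k}=A^{(k)}(B^{(k)})^T$. Thus $\mathcal B\in\mathbb M$ means that $\operatorname{rank}B^{(k)}\le r_k$ for all $k$.

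Matrices and tensors carry the Frobenius inner product and norm. As in [16], we also use the smaller norm

$$\xi(\mathcal E)=\max\{\langle\mathcal E,\mathcal Z\rangle:\ \mathcal Z\in\mathbb M,\ \|\mathcal Z\|\le1\}\le\|\mathcal E\|.$$

We will need Banach's theorem [2]: a symmetric $m$-linear form $P$ on a real Euclidean space satisfies

$$\max_{\|x_1\|=\dots=\|x_m\|=1}|P[x_1,\dots,x_m]|=\max_{\|x\|=1}|P[x,\dots,x]|. \tag{2.1}$$

## 3. Best multilinear rank approximation

Problem (1.1) is equivalent to maximizing

$$\Phi(X_1,\dots,X_d)=\tfrac12\|\mathcal A\cdot(X_1,\dots,X_d)\|^2$$

over a product of Grassmann manifolds, where $X_k\in\mathbb R^{n_k\times r_k}$ has orthonormal columns [6, 7]. We fix a stationary point and choose orthonormal bases in which $X_k=\begin{bmatrix}I\\0\end{bmatrix}$.

### 3.1. The Hessian in local coordinates

For $S\subseteq\{1,\dots,d\}$, let $\mathcal A_S$ be the block of $\mathcal A$ with the last $n_k-r_k$ indices in the modes $k\in S$ and the first $r_k$ indices in the other modes. We abbreviate $\mathcal A_{\{k\}}$ and $\mathcal A_{\{j,k\}}$ to $\mathcal A_k$ and $\mathcal A_{jk}$. The core is $\mathcal F=\mathcal A_\emptyset$. The approximation $\mathcal B$ is obtained by setting all other blocks to zero, and the residual is $\mathcal R=\mathcal A-\mathcal B$.

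Nearby subspaces are the ranges of $\begin{bmatrix}I\\D_k\end{bmatrix}$. With $D=(D_1,\dots,D_d)$ and principal angles $\Theta_k$, we have

$$\|D\|^2=\sum_k\|D_k\|^2=\sum_k\|\tan\Theta_k\|^2.$$

Stationarity means that $\langle\mathcal A_k,\mathcal F\rangle_{-k}=0$ for all $k$. Put

$$\Lambda_k=\langle\mathcal F,\mathcal F\rangle_{-k}^{1/2},\qquad \Lambda_k^\perp=\langle\mathcal A_k,\mathcal A_k\rangle_{-k}^{1/2},\qquad \mathcal C(D)=\sum_k\mathcal A_k\cdot(D_k)_k .$$

The Hessian of $-\Phi$ is the quadratic form

$$h(D)=\sum_k\|D_k\Lambda_k\|^2-\|\mathcal C(D)\|^2-2\sum_{j<k}\bigl\langle\mathcal A_{jk},(D_j)_j\cdot(D_k)_k\cdot\mathcal F\bigr\rangle. \tag{3.1}$$

For $d=3$ this is in [7, section 3.3], and the general case follows from section 3.2 below.

We assume throughout that the point is a *nondegenerate local maximum*, i.e., that $h$ is positive definite. If only $D_k$ is nonzero, then

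$$h(D)=\|D_k\Lambda_k\|^2-\|\Lambda_k^\perp D_k\|^2. \tag{3.2}$$

Hence every eigenvalue of $\Lambda_k$ exceeds every eigenvalue of $\Lambda_k^\perp$. Let $\sigma>0$ and $\sigma_{\max}$ be the smallest and largest of the eigenvalues of $\Lambda_1,\dots,\Lambda_d$. The quantities in (1.2) are

$$\kappa=\frac{\sigma_{\max}}{\sigma},\qquad \gamma=\min_{D\ne0}\frac{h(D)}{\langle D,\mathbf L(D)\rangle},\qquad \mathbf L(D)_k=\Lambda_k^\perp D_k+D_k\Lambda_k .$$

### 3.2. Polynomial coordinates

Retaining the core as a variable makes the objective function a polynomial. For $x=(\mathcal G,D)$ with $\mathcal G\in\mathbb R^{r_1\times\cdots\times r_d}$, define

$$\Psi(x)=\left(\begin{bmatrix}I\\D_1\end{bmatrix},\dots,\begin{bmatrix}I\\D_d\end{bmatrix}\right)\cdot(\mathcal F+\mathcal G)\in\mathbb M,\qquad \|x\|^2=\|\mathcal G\|^2+\sum_k\|D_k\Lambda_k\|^2 .$$

We regard $\mathcal G$ as component number $0$ of $x$. For a nonempty $T\subseteq\{0,1,\dots,d\}$, let $\Psi_T(x)$ be the tensor that vanishes outside block $T\setminus\{0\}$. That block is $\mathcal G$ if $0\in T$, and $\mathcal F$ otherwise, multiplied by $D_k$ in each mode $k\in T\setminus\{0\}$. Then $\Psi_T(x)\in\mathbb M$ is linear in each component indexed by $T$, and

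$$\Delta(x):=\Psi(x)-\mathcal B=\sum_{m\ge1}\Delta_m(x),\qquad \Delta_m(x)=\sum_{|T|=m}\Psi_T(x).$$

Note that $\|\Delta_1(x)\|=\|x\|$. The new objective function is

$$f(x)=\tfrac12\|\mathcal A-\Psi(x)\|^2-\tfrac12\|\mathcal R\|^2=\tfrac12\|\Delta(x)\|^2-\langle\mathcal R,\Delta(x)\rangle. \tag{3.3}$$

For fixed $D$, it is a strictly convex quadratic in $\mathcal G$, whose minimum equals $-\Phi$ up to an additive constant. The stationary points of $f$ and $\Phi$ therefore correspond, and the Hessian of $-\Phi$ is a Schur complement of that of $f$. Expanding (3.3) gives $f'(0)=0$ and

$$q(x):=f''(0)[x,x]=\|x\|^2-2\langle\mathcal R,\Delta_2(x)\rangle=\|\mathcal G-\mathcal C(D)\|^2+h(D).$$

We write $\|x\|_q=q(x)^{1/2}$, and $q(x,z)$ for the associated inner product.

**Lemma 3.1.** *If $\mathcal Z\in\mathbb M$ and $\delta=\|\mathcal Z-\mathcal B\|/\sigma<1$, then $\mathcal Z=\Psi(x)$ for some $x$ with $\|x\|\le\|\mathcal Z-\mathcal B\|/(1-\delta)$.*

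*Proof.* Write $\mathcal Z_\emptyset=\mathcal F+\mathcal G$. Since $\|\mathcal G\|\le\delta\sigma<\sigma$, the first $r_k$ rows of $Z^{(k)}$ are linearly independent. The remaining rows are then obtained from them by multiplication with a matrix $D_k$. As this holds in every mode, $\mathcal Z=\Psi(\mathcal G,D)$. Finally,

$$\|\mathcal Z_k\|\ge\|D_k\Lambda_k\|-\delta\sigma\|D_k\|\ge(1-\delta)\|D_k\Lambda_k\|,$$

and we sum the squares over the blocks. $\square$

### 3.3. Gaps

Define

$$\mu=\min_{x\ne0}\frac{q(x)}{\|x\|^2},\qquad \nu=\min_{D\ne0}\frac{h(D)}{\|D\|^2},\qquad g=\sqrt{\mu\nu}.$$

Both minima are symmetric eigenvalue problems. Taking $D=0$ in the first shows that $\mu\le1$.

**Proposition 3.2.** *At a nondegenerate local maximum,*

$$g\ge\mu\sigma,\qquad \frac1g\le\sqrt{\frac{d+3}2}\,\frac{\sqrt\kappa}{\gamma}.$$

*Proof.* We have $h(D)=q(\mathcal C(D),D)\ge\mu\sigma^2\|D\|^2$, where $q$ is evaluated at $x=(\mathcal C(D),D)$. This gives the first inequality.

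For $0\le a\le b$ we have $da^2+b^2\le\frac{d+1}2b(a+b)$. Applying this entrywise, in bases that diagonalize $\Lambda_k$ and $\Lambda_k^\perp$, gives

$$\|(\mathcal C(D),D)\|^2\le\sum_k\bigl(d\|\Lambda_k^\perp D_k\|^2+\|D_k\Lambda_k\|^2\bigr)\le\frac{d+1}2\sigma_{\max}\langle D,\mathbf L(D)\rangle\le\frac{(d+1)\sigma_{\max}}{2\gamma}\,h(D).$$

Now use $\|x\|\le\|\mathcal G-\mathcal C(D)\|+\|(\mathcal C(D),D)\|$ and the Cauchy inequality. Since $\gamma\le\sigma_{\max}$ by (3.2),

$$\frac1\mu\le1+\frac{(d+1)\sigma_{\max}}{2\gamma}\le\frac{(d+3)\sigma_{\max}}{2\gamma}.$$

The second inequality follows, because $\nu\ge\gamma\sigma$. $\square$

A distant competing maximum cannot be seen in the Hessian. At a global maximum we therefore also define

$$\mu_*=\inf_{\mathcal Z\in\mathbb M\setminus\{\mathcal B\}}\frac{\|\mathcal A-\mathcal Z\|^2-\|\mathcal A-\mathcal B\|^2}{\|\mathcal Z-\mathcal B\|^2}. \tag{3.4}$$

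The quotient equals $1-2\langle\mathcal R,\mathcal Z-\mathcal B\rangle/\|\mathcal Z-\mathcal B\|^2$. It tends to $1$ at infinity, and by Lemma 3.1 its lower limit at $\mathcal B$ is $\mu$. Thus $0\le\mu_*\le\mu$, and $\mu_*>0$ exactly when $\mathcal B$ is the only best approximation. The same formula shows that, for $0\le t<1$,

$$\mu_*\ge t\iff \mathcal B\text{ is a best approximation of }\mathcal B+\mathcal R/(1-t). \tag{3.5}$$

## 4. Higher order optimality conditions

The second order conditions do not involve the blocks $\mathcal A_S$ with $|S|\ge3$, so at a local maximum these blocks may be arbitrarily large. We now show that a global maximum controls them. Put

$$\beta=\begin{cases}1&\text{at a global maximum},\\ \max\{1,\ \xi(\mathcal R)/(4\sigma)\}&\text{otherwise}.\end{cases}$$

In this section the tensor is scaled so that $\sigma=1$.

### 4.1. Bounds for all derivatives

Let $t_0=\|\mathcal G\|$, $t_k=\|D_k\Lambda_k\|\ge\|D_k\|$, and $\|x\|_d=2\sqrt{d+1}\,\|x\|$. The definition of $\Psi_T$ gives $\|\Psi_T(x)\|\le\prod_{k\in T}t_k$, and

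$$\sum_{|T|=m}\ \prod_{k\in T}t_k\le\frac{(t_0+\dots+t_d)^m}{m!}\le\frac{\|x\|_d^m}{2^m\,m!}. \tag{4.1}$$

Since $\Psi_T(x)\in\mathbb M$, it follows that for every tensor $\mathcal Z$,

$$\|\Delta_m(x)\|\le\frac{\|x\|_d^m}{2^m\,m!},\qquad |\langle\mathcal Z,\Delta_m(x)\rangle|\le\xi(\mathcal Z)\,\frac{\|x\|_d^m}{2^m\,m!}. \tag{4.2}$$

At a global maximum, the residual satisfies a bound in which its own norm does not appear.

**Lemma 4.1.** *At a global maximum with $\sigma=1$, every $T$ with $|T|\ge2$ satisfies*

$$|\langle\mathcal R,\Psi_T(x)\rangle|\le2^{|T|-1}\prod_{k\in T}t_k .$$

*Proof.* By multilinearity we may assume that $t_k=1$ for $k\in T$ and that the other components of $x$ vanish. Multiply the components by signs $\eta_k$, $k\in T$, and put $\eta_U=\prod_{k\in U}\eta_k$. Global optimality means that $f\ge0$, so

$$2\sum_U\eta_U\langle\mathcal R,\Psi_U(x)\rangle\le\sum_{U,V}\eta_U\eta_V\langle\Psi_U(x),\Psi_V(x)\rangle,$$

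where $U$ and $V$ range over the nonempty subsets of $T$.

Average over all sign vectors with a prescribed value of $\eta_T$. For a nonempty proper subset $U$ of $T$, the mean of $\eta_U$ is zero. The left-hand side thus becomes $2\eta_T\langle\mathcal R,\Psi_T(x)\rangle$.

On the right, only the terms with $V=U$ or $V=T\setminus U$ remain. The latter vanish: $T$ contains an index $k\ge1$, so the two tensors occupy different blocks. The former sum to at most $2^{|T|}-1$. Since both values of $\eta_T$ are allowed, the result follows. $\square$

**Proposition 4.2.** *At a nondegenerate local maximum with $\sigma=1$,*

$$|f^{(m)}(0)[x_1,\dots,x_m]|\le\beta\,\|x_1\|_d\cdots\|x_m\|_d,\qquad m\ge3. \tag{4.3}$$

*Proof.* The part of $f$ of degree $m$ is

$$\tfrac12\sum_{i=1}^{m-1}\langle\Delta_i(x),\Delta_{m-i}(x)\rangle-\langle\mathcal R,\Delta_m(x)\rangle .$$

By (4.2) and the binomial theorem, the first term has modulus at most $\frac12\|x\|_d^m/m!$. The second has modulus at most $\frac\beta2\|x\|_d^m/m!$. At a global maximum this follows from Lemma 4.1 and (4.1), and otherwise from (4.2) and $m\ge3$. This proves (4.3) for equal arguments, and (2.1) gives the general case. $\square$

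### 4.2. A third order condition

If $q(x)$ is small, a large cubic term would make $f$ negative on the line through $x$. This leads to the following condition.

**Proposition 4.3.** *At a nondegenerate global maximum with $\sigma=1$,*

$$|f'''(0)[x,x,x]|\le\tfrac94\,\|x\|_q\,\|x\|_d^2. \tag{4.4}$$

*Proof.* Let $\|x\|_d=1$ and $a=\|x\|_q$, and denote the left-hand side by $c$. By (4.3), $c\le1$, so we may assume that $a<1/2$. Take $t=3a<3/2$. For a suitable choice of sign,

$$0\le f(\pm tx)\le\frac{a^2t^2}2-\frac{ct^3}6+\sum_{m\ge4}\frac{t^m}{m!}\le\frac{a^2t^2}2-\frac{ct^3}6+\frac{10}{7}\cdot\frac{t^4}{24}.$$

Hence $c\le a+\frac{15}{14}a\le\frac94a$. $\square$

## 5. Perturbation theory

For the tensor $\mathcal A+\mathcal E$, in the same coordinates, the objective function is, up to a constant,

$$\tilde f(x)=f(x)-\langle\mathcal E,\Delta(x)\rangle .$$

The norm of the tangential part of the perturbation is

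$$\epsilon=\max_{\|x\|=1}\langle\mathcal E,\Delta_1(x)\rangle\le\Bigl(\|\mathcal E_\emptyset\|^2+\sum_k\|\mathcal E_k\|^2\Bigr)^{1/2}\le\|\mathcal E\|.$$

The first order correction $x^{(1)}=(\mathcal G^{(1)},D^{(1)})$ is defined by

$$q(x^{(1)},z)=\langle\mathcal E,\Delta_1(z)\rangle\quad\text{for all }z. \tag{5.1}$$

For $d=3$, elimination of $\mathcal G^{(1)}$ gives the equations of [7, Theorem 5.1]. Taking $z=x^{(1)}$ shows that

$$\|x^{(1)}\|_q\le\epsilon/\sqrt\mu. \tag{5.2}$$

We say that the maximum *can be continued along* $\mathcal E$ if it is the starting point of a continuous path of nondegenerate local maxima for $\mathcal A+t\mathcal E$, $0\le t\le1$. Two special cases indicate how far such a continuation can be expected to reach.

### 5.1. Perturbation theory: the matrix case

Let $d=2$ and $r_1=r_2=r$, and let the singular values satisfy $\sigma_r>\sigma_{r+1}$. At the truncated SVD we have $\mathcal C=0$, and $h$ splits into the blocks

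$$\begin{bmatrix}\sigma_i^2&-\sigma_i\sigma_j\\-\sigma_i\sigma_j&\sigma_i^2\end{bmatrix},\qquad i\le r<j,$$

together with scalar blocks $\sigma_i^2$ if the matrix is rectangular. With (3.5) this gives

$$\mu=\mu_*=1-\frac{\sigma_{r+1}}{\sigma_r},\qquad \nu=\sigma_r(\sigma_r-\sigma_{r+1}),\qquad g=\mu\sigma=\sigma_r-\sigma_{r+1};$$

cf. [4]. By Weyl's inequality, the best approximation remains unique and nondegenerate for $\|\mathcal E\|<\mu\sigma/2$. The radius of stability is therefore linear in $\mu$, and (1.4) is not optimal for $d=2$.

### 5.2. Perturbation theory: the rank-$(1,\dots,1)$ case

For higher orders the linear law fails, even in the smallest format.

**Proposition 5.1.** *Let $d\ge3$ and $0<\mu\le1/30$, and consider rank-$(1,\dots,1)$ approximation of $2\times\cdots\times2$ tensors.*

(i) *For each $\mu_*\in(0,\mu/30]$ there is a tensor whose unique best approximation has $\sigma=1$ and gaps $\mu$ and $\mu_*$, and for which each of the following occurs for some $\mathcal E$:*

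- (a) *$\|\mathcal E\|\le15\mu^{3/2}/d$, and the maximum cannot be continued along $\mathcal E$;*
- (b) *$\epsilon=0$ and $\xi(\mathcal E)\le5\mu/d$, and the maximum cannot be continued along $\mathcal E$;*
- (c) *$\|\mathcal E\|\le10\mu_*\mu^{1/2}/d$, and $\mathcal A+\mathcal E$ has more than one best approximation.*

(ii) *For each $\beta\ge1$ there is a tensor with a nondegenerate, nonglobal local maximum that has $\sigma=1$ and the given $\mu$ and $\beta$, and that cannot be continued along some $\mathcal E$ with $\|\mathcal E\|\le20\mu^2/(\beta d^{3/2})$.*

The constructions use trigonometric polynomials and are given in Appendix A.

### 5.3. Perturbation theory: general case

We now show that, up to absolute constants, no tensor is less stable than these examples. Put $\chi=1$ at a global maximum and $\chi=\beta\sqrt{(d+1)/\mu}$ otherwise, and define

$$\epsilon_0=\frac{\mu^{3/2}\sigma}{100(d+1)\chi},\qquad \xi_0=\frac{\mu\sigma}{5(d+1)},\qquad \varrho=\frac{\mu\sigma}{40(d+1)\chi}.$$

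Thus $\epsilon_0$ is the second radius in (1.4) at a global maximum, and the first one otherwise.

**Theorem 5.2.** *Let $(X_1,\dots,X_d)$ be a nondegenerate local maximum of $\Phi$. Assume that*

$$\epsilon\le\epsilon_0,\qquad \xi(\mathcal E)\le\xi_0, \tag{5.3}$$

*which holds in particular if $\|\mathcal E\|\le\epsilon_0$. Put*

$$\omega=\frac14\Bigl(\frac{\epsilon}{\epsilon_0}+\frac{\xi(\mathcal E)}{\xi_0}\Bigr)\le\frac12 .$$

*Then $\tilde f$ has exactly one stationary point $x=(\mathcal G,D)$ with $\|x\|_q\le\varrho$. It depends continuously on $\mathcal E$ and defines a nondegenerate local maximum for $\mathcal A+\mathcal E$, with approximation $\tilde{\mathcal B}=\Psi(x)$. In particular, the maximum can be continued along $\mathcal E$. Moreover,*

$$\|D\|\le\frac{\epsilon}{(1-\omega)g},\qquad \|\tilde{\mathcal B}-\mathcal B\|\le\frac{1+\omega}{1-\omega}\,\frac{\epsilon}{\mu},\qquad \|x-x^{(1)}\|_q\le\frac{\omega}{1-\omega}\|x^{(1)}\|_q. \tag{5.4}$$

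*Proof.* Scale $\mathcal A$ and $\mathcal E$ so that $\sigma=1$, and put $\lambda=\mu/(4(d+1))\le1/12$. Then

$$\|z\|_d^2\le\|z\|_q^2/\lambda,\qquad \varrho=\lambda/(10\chi).$$

*Step 1: variation of the Hessian.* Let $0\le b\le1$ and $\|x\|_q\le b\varrho$, so that $\|x\|_d\le b\sqrt\lambda/(10\chi)\le1/30$. We claim that

$$\bigl|\tilde f''(x)[z,z]-q(z)\bigr|\le\frac14\Bigl(b+\frac{\xi(\mathcal E)}{\xi_0}\Bigr)q(z)\quad\text{for all }z. \tag{5.5}$$

The unperturbed part is the finite sum

$$f''(x)[z,z]-q(z)=\sum_{m\ge3}\frac{f^{(m)}(0)[x,\dots,x,z,z]}{(m-2)!}. \tag{5.6}$$

Assume first that the maximum is global. By (4.4), $|f'''(0)[y,y,y]|\le\frac9{4\lambda}\|y\|_q^3$ for all $y$. Applying (2.1) in the norm $\|\cdot\|_q$, we bound the term $m=3$ by

$$\frac9{4\lambda}\|x\|_q\,q(z)\le\frac9{40}\,b\,q(z).$$

By (4.3), the other terms contribute at most

$$\bigl(e^{\|x\|_d}-1-\|x\|_d\bigr)\|z\|_d^2\le\frac{\|x\|_d^2}{\lambda}\,q(z)\le\frac{b}{100}\,q(z).$$

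If the maximum is not global, then $\chi=\beta/(2\sqrt\lambda)$ and $\|x\|_d\le b\lambda/(5\beta)$. By (4.3), the whole sum is at most

$$\beta\bigl(e^{\|x\|_d}-1\bigr)\|z\|_d^2\le\frac{5\beta\|x\|_d}{4\lambda}\,q(z)\le\frac b4\,q(z).$$

In both cases (5.6) has modulus at most $bq(z)/4$.

By (4.2) and (2.1), the second derivative of $\langle\mathcal E,\Delta(x)\rangle$ in the direction $z$ has modulus at most

$$\tfrac14\,\xi(\mathcal E)\,e^{\|x\|_d/2}\|z\|_d^2\le\frac{5\,\xi(\mathcal E)}{16\lambda}\,q(z)=\frac{\xi(\mathcal E)}{4\xi_0}\,q(z).$$

This proves (5.5).

*Step 2: existence and uniqueness.* Taking $b=1$ shows that $\tilde f''\ge q/2$ on the ellipsoid $\|x\|_q\le\varrho$. From now on let $b=\epsilon/\epsilon_0$. By (5.2), $\|x^{(1)}\|_q\le\frac25b\varrho$. Since $\tilde f'(0)[z]=-q(x^{(1)},z)$, we have on the ellipsoid

$$\tilde f'(x)[x]\ge\tfrac12\|x\|_q^2-\tfrac25b\varrho\,\|x\|_q .$$

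The minimizer $x$ of $\tilde f$ over the ellipsoid therefore satisfies $\|x\|_q\le\frac45b\varrho$, and it is an interior point. By strict convexity it is the only stationary point in the ellipsoid. As the unique minimizer over a fixed compact set, it is continuous in $\mathcal E$. By section 3.2 it defines a nondegenerate local maximum.

*Step 3: the bounds.* Stationarity gives

$$q(x^{(1)},z)=\int_0^1\tilde f''(tx)[x,z]\,dt .$$

With the present value of $b$, (5.5) yields $|q(x-x^{(1)},z)|\le\omega\|x\|_q\|z\|_q$ for all $z$. Hence

$$\|x-x^{(1)}\|_q\le\omega\|x\|_q,\qquad \|x\|_q\le\frac{\|x^{(1)}\|_q}{1-\omega}\le\frac{\epsilon}{(1-\omega)\sqrt\mu}.$$

This proves the third inequality in (5.4). The first follows from $\nu\|D\|^2\le h(D)\le q(x)$.

For the second, note that $\|x\|\le\epsilon/((1-\omega)\mu)$, and thus $(d+1)\|x\|\le b/50\le\omega$. By (4.2),

$$\|\tilde{\mathcal B}-\mathcal B\|\le\|x\|+\tfrac14\|x\|_d^2=\|x\|\bigl(1+(d+1)\|x\|\bigr)\le(1+\omega)\|x\|.\qquad\square$$

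Proposition 5.1(i)(a), (i)(b), and (ii) show that, for $d\ge3$, neither condition in (5.3) can be relaxed by more than an absolute factor. As $\mathcal E\to0$, the second bound in (5.4) reproduces the condition number $1/\mu$ of [3]. Combining the first bound with Proposition 3.2 gives (1.3), and in particular the following replacement for (1.2).

**Corollary 5.3.** *For $d=3$, under the assumptions of Theorem 5.2,*

$$\|D\|\le\frac{\sqrt{3\kappa}}{(1-\omega)\gamma}\bigl(\|\mathcal E_\emptyset\|^2+\|\mathcal E_1\|^2+\|\mathcal E_2\|^2+\|\mathcal E_3\|^2\bigr)^{1/2}.$$

The factor $\sqrt\kappa$ is needed even at a unique global maximum.

*Example 5.4.* Let $0<\sigma<1$, and let $\mathcal A\in\mathbb R^{3\times2\times3}$ have the nonzero entries

$$a_{111}=1,\qquad a_{212}=\sigma,\qquad a_{123}=\sqrt{1-\sigma},\qquad a_{322}=\sqrt\sigma .$$

Take the ranks $(2,1,2)$. Contracting the second mode with $(\cos\theta,\sin\theta)^T$ gives a matrix of rank at most two and of squared norm $1+\sigma^2\cos^2\theta$. The leading coordinate subspaces thus form the unique global maximum. The core is $\operatorname{diag}(1,\sigma)$, the blocks $\mathcal A_k$ vanish, and $\kappa=\sqrt{1+\sigma^2}/\sigma$.

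With $D_1=[u_1\ u_2]$, $D_2=t$, and $D_3=[v_1\ v_2]$, formula (3.1) becomes

$$h(D)=u_1^2+\sigma^2v_2^2+U^2+V^2+\sigma^2t^2,\qquad U=\sigma u_2-\sqrt\sigma\,t,\quad V=v_1-\sqrt{1-\sigma}\,t.$$

Furthermore,

$$\langle D,\mathbf L(D)\rangle=u_1^2+\sigma u_2^2+\sqrt{1+\sigma^2}\,t^2+v_1^2+\sigma v_2^2\le u_1^2+\sigma v_2^2+\frac{2U^2}\sigma+2V^2+6t^2,$$

so $\gamma\ge\sigma^2/6$. Let $\mathcal E$ have a single positive entry, in position $(1,2,1)$. Then (5.1) gives $t=\|\mathcal E\|/\sigma^2$ and $u_2=t/\sqrt\sigma$, and therefore

$$\|D^{(1)}\|\ge\sigma^{-5/2}\|\mathcal E\|\ge\frac{\sqrt\kappa}{8\gamma}\,\|\mathcal E\|.$$

As $\sigma\to0$, $\kappa$ becomes arbitrarily large.

Theorem 5.2 does not say that the perturbed maximum is global, and by Proposition 5.1(i)(c) uniqueness can be lost within its radius. The next theorem gives a radius within which the maximum remains unique and global. Its preliminary estimate (5.7) is the usual argument for nearest point maps; cf. [8, Theorem 4.8].

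**Theorem 5.5.** *Assume that the maximum is nondegenerate and that $\mathcal B$ is the unique best approximation of $\mathcal A$. For every $\mathcal E$, every best approximation $\tilde{\mathcal B}$ of $\mathcal A+\mathcal E$ satisfies*

$$\|\tilde{\mathcal B}-\mathcal B\|\le2\|\mathcal E\|/\mu_*. \tag{5.7}$$

*If, in addition,*

$$\|\mathcal E\|\le\frac{\mu_*\,\mu^{1/2}\sigma}{100(d+1)},$$

*then $\tilde{\mathcal B}$ is unique. It is the approximation given by Theorem 5.2, and it satisfies (5.4).*

*Proof.* By (3.4) and the optimality of $\tilde{\mathcal B}$,

$$\mu_*\|\tilde{\mathcal B}-\mathcal B\|^2\le\|\mathcal A-\tilde{\mathcal B}\|^2-\|\mathcal A-\mathcal B\|^2\le2\langle\mathcal E,\tilde{\mathcal B}-\mathcal B\rangle,$$

which proves (5.7).

For the second part, let $\sigma=1$ and define $\lambda$ as before, so that $\varrho=\lambda/10$. Since $\mu_*\le\mu$, Theorem 5.2 applies. By (5.7),

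$$\|\tilde{\mathcal B}-\mathcal B\|\le\frac{\sqrt\mu}{50(d+1)}\le\frac1{150}.$$

Lemma 3.1 now gives $\tilde{\mathcal B}=\Psi(x)$ with $\|x\|_d\le\sqrt\lambda/10$. It follows that $\|x\|_d^2\le\|x\|_q/10$, and (4.3) and (4.4) yield

$$f(x)\ge\tfrac12q(x)-\tfrac38\|x\|_q\|x\|_d^2-\tfrac1{20}\|x\|_d^4\ge0.46\,q(x).$$

On the other hand, $\tilde f(x)\le\tilde f(0)=0$, so

$$f(x)\le\|\mathcal E\|\,\|\tilde{\mathcal B}-\mathcal B\|\le\frac{2\|\mathcal E\|^2}{\mu_*}\le\frac{2\mu^2}{10^4(d+1)^2}=0.32\,\varrho^2 .$$

Hence $\|x\|_q<\varrho$. Since $x$ minimizes $\tilde f$, it is the stationary point of Theorem 5.2. $\square$

## 6. Conclusion and future work

We have replaced the first order theory for a nondegenerate optimum by finite bounds, with constants that do not depend on the dimensions or the ranks. The radius of stability is linear in the gap $\mu$ for matrices. For tensors of order at least three, its worst-case size is of order $\mu^{3/2}\sigma/d$ at a global optimum and $\mu^2\sigma/(\beta d^{3/2})$ at a local one. The worst-case radius for preserving a unique best approximation is of order $\mu_*\mu^{1/2}\sigma/d$. The matching examples cover $\mu\le1/30$ and $\mu_*\le\mu/30$.

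We have not optimized the absolute constants, and an individual tensor may be much more stable than the worst case. The quantities $\sigma$, $\mu$, $g$, and $\epsilon$ are computable by standard linear algebra, and $\xi$ can be bounded by the Frobenius norm. Finding a global optimum, however, is NP-hard in general [12]. Computable lower bounds for $\mu_*$, and a theory for singular Hessians, are natural subjects for further work.

## Appendix A. Proof of Proposition 5.1

It suffices to treat $d=3s$, with the constants $9$, $3$, $6$, $9$ in place of $15$, $5$, $10$, $20$. For other orders, take $s=\lfloor d/3\rfloor$ and form the outer products of $\mathcal A$ and $\mathcal E$ with $d-3s$ copies of $e_1$. At any stationary point with $\Phi>0$ the added subspaces are spanned by $e_1$. The values of $\sigma$, $\mu$, $\beta$, the norms, and, by (3.5), $\mu_*$ are unchanged. The stated constants then follow from $3s\ge3d/5$.

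### A.1. Symmetric tensors

Let $u_\theta=(\cos\theta,\sin\theta)^T$. The formula

$$\tau(\theta)=\mathcal A\cdot(u_\theta,\dots,u_\theta)$$

identifies the symmetric $2\times\cdots\times2$ tensors with the trigonometric polynomials whose frequencies are among $d,d-2,\dots$. By (2.1), $\xi(\mathcal A)=\max|\tau|$. Each maximizer $\theta$ of $|\tau|$ gives a best approximation $\tau(\theta)u_\theta^{\otimes d}$.

Assume that $\tau(0)=1$ and $\tau'(0)=0$. Then $X_k=e_1$ is a stationary point, with $\mathcal B=e_1^{\otimes d}$, $\sigma=1$, and $\mathcal C=0$. All the blocks $\mathcal A_{jk}$ equal one scalar $c$, and $\tau''(0)=-d+d(d-1)c$. The eigenvalues of $h$ are $1+c$ and $1-(d-1)c$. Consequently,

$$\mu=-\tau''(0)/d\quad\text{whenever this number lies in }(0,1]. \tag{A.1}$$

By the implicit function theorem, a continuation along a given $\mathcal E$ is unique if it exists.

**Lemma A.1.** *In the situation of (A.1), suppose that $\tau'(\theta_1)=0$ for some $\theta_1>0$ with $d\theta_1^2\le2/5$, and that $-\tau'\le M$ on $[0,\theta_1]$. Then the maximum cannot be continued along some $\mathcal E$ with $\|\mathcal E\|=3M/\sqrt d$.*

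*Proof.* Let $\mathcal W$ be the symmetric tensor with polynomial $\tau_W=d\cos^{d-1}\theta\sin\theta$. Then $\|\mathcal W\|=\sqrt d$, and for $|\theta|\le\theta_1$,

$$\tau_W'=d\cos^{d-2}\theta\,(1-d\sin^2\theta)\ge0.48\,d>d/3.$$

Take $\mathcal E=3M\mathcal W/d$, and suppose that a continuation exists. By uniqueness it is invariant under permutations of the modes. It therefore has the form $X_k=u_{\theta(t)}$, with $\theta(t)$ continuous and $\theta(0)=0$. Since $\Phi>0$ along the path, stationarity gives

$$\tau'(\theta(t))+\frac{3Mt}{d}\,\tau_W'(\theta(t))=0.$$

For $t>0$ this equation excludes $\theta(t)=0$ and $\theta(t)=\theta_1$. It also excludes small negative values, where $\tau'>0$. Thus $0<\theta(t)<\theta_1$ for $0<t\le1$. But then the left-hand side is positive at $t=1$, a contradiction. $\square$

### A.2. Part (i)

Put $\mu_0=(\mu-\mu_*)/(1-\mu_*)\le\mu$, and define $\alpha\in(0,\pi/2)$ by $s\tan^2\alpha=\mu_0$. Since $\mu_0\le1/30$, we have $0.96\,\mu_0\le s\alpha^2\le\mu_0$. Let

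$$w=\frac{\cos(s\theta-\alpha)}{\cos\alpha},\qquad \tau_0=\frac{3w-w^3}2=1-\tfrac12(w-1)^2(w+2),\qquad \tau=\mu_*\cos^d\theta+(1-\mu_*)\tau_0 .$$

The frequencies of $\tau_0$ are $s$ and $3s$, so $\tau_0$ and $\tau$ define symmetric tensors $\mathcal A^0$ and $\mathcal A$.

Since $|w|\le2$, we have $|\tau_0|\le1$. The value $1$ is attained at $0$ and at $\theta_0=2\alpha/s$, where

$$d\theta_0^2=12\alpha^2/s\le12\mu/s^2\le2/5 .$$

Hence both $\mathcal B$ and $\mathcal B'=u_{\theta_0}^{\otimes d}$ are best approximations of $\mathcal A^0=\mathcal B+\mathcal R/(1-\mu_*)$. By (3.5) the infimum in (3.4) is at least the prescribed $\mu_*$, and $\mathcal Z=\mathcal B'$ gives equality. Further, $\tau_0''(0)=-3s^2\tan^2\alpha=-d\mu_0$, so (A.1) gives the prescribed $\mu$.

We will use the two estimates

$$1-\tau(\theta_0/2)\ge(1-\mu_*)\tfrac38\alpha^4\ge0.36(\mu-\mu_*)\frac{\alpha^2}s\ge10\mu_*\frac{\alpha^2}s, \tag{A.2}$$

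$$1-\cos^d\theta_0\le\tfrac12d\theta_0^2=6\alpha^2/s\le\tfrac15. \tag{A.3}$$

The first follows from $w(\theta_0/2)-1=\sec\alpha-1\ge\alpha^2/2$ and $\mu\ge30\mu_*$.

*(a)* By (A.2) and (A.3), $\tau(\theta_0/2)<\tau(\theta_0)\le\tau(0)$. Thus $\tau'$ vanishes at some $\theta_1\in(0,\theta_0)$. On $[0,\theta_0]$ we have

$$|\tau_0'|=\tfrac32(w^2-1)|w'|\le\tfrac32\mu_0\tan\alpha,\qquad |(\cos^d\theta)'|\le d\theta_0=6\alpha .$$

It follows that

$$|\tau'|\le\bigl(\tfrac32(\mu-\mu_*)+6\mu_*\bigr)\tan\alpha\le1.65\,\mu^{3/2}/\sqrt s .$$

Lemma A.1 gives a perturbation with $\|\mathcal E\|\le9\mu^{3/2}/d$.

*(b)* Let $\mathcal E$ have the polynomial $\mu(\cos^d\theta-\cos d\theta)/(d-1)$. Its value and first derivative vanish at $0$, so $\epsilon=0$. Also, $\xi(\mathcal E)\le2\mu/(d-1)\le3\mu/d$. The point $X_k=e_1$ stays stationary for $\mathcal A+t\mathcal E$, and by (A.1) its gap is $(1-t)\mu$ for $t<1$. Any continuation is therefore constant, but the Hessian is singular at $t=1$.

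*(c)* Let $\mathcal E=\frac12\mu_*(\mathcal B'-\mathcal B)$. Since $\|\mathcal B'-\mathcal B\|^2=2(1-\cos^d\theta_0)\le12\mu/s^2$, we have $\|\mathcal E\|\le6\mu_*\mu^{1/2}/d$. The polynomial of $\mathcal A+\mathcal E$ is

$$\tilde\tau=\tfrac12\mu_*\bigl(\cos^d\theta+\cos^d(\theta_0-\theta)\bigr)+(1-\mu_*)\tau_0,$$

which is invariant under $\theta\mapsto\theta_0-\theta$. If the best approximation were unique, $|\tilde\tau|$ would therefore be maximal at $\theta_0/2$ or at $\theta_0/2+\pi/2$. However, (A.2) and (A.3) give

$$0<\tilde\tau(\theta_0/2)=\tau(\theta_0/2)<1-3\mu_*\alpha^2/s\le\tilde\tau(0),$$

$$|\tilde\tau(\theta_0/2+\pi/2)|\le1-\mu_*+\mu_*\sin^d(\theta_0/2)<1-\mu_*/10\le\tilde\tau(0).$$

Hence the best approximation is not unique.

### A.3. Part (ii)

For $b\ge2$, and with $z=s\theta$, let

$$\tau=\mu\cos^d\theta+(1-\mu)\,\frac{3\cos z-\cos^3z}{2}+b\sin^3z .$$

By (A.1), the point $\theta=0$ is a nondegenerate local maximum with gap $\mu$. It is not global, since $\tau\ge b$ at $z=\pi/2$.

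We have $b-2\le\xi(\mathcal R)\le b+2$. Thus $\beta\le b$, and by continuity $\beta$ takes every value in $[1,\infty)$ as $b$ varies. For $0\le z\le1/5$,

$$-\tau'\le3\mu z-3s\sin^2z\,\bigl(b\cos z-\tfrac12\sin z\bigr)\le3\mu z-\tfrac52\,bs\,z^2 .$$

The right-hand side vanishes at $z_1=6\mu/(5bs)\le1/50$, and its maximum is $M=9\mu^2/(10bs)$. Hence $\tau'$ has a zero $\theta_1\in(0,z_1/s]$, and $d\theta_1^2\le2/5$. Lemma A.1 gives a perturbation with

$$\|\mathcal E\|=\frac{3M}{\sqrt d}\le\frac{9\mu^2}{\beta\,d^{3/2}}.\qquad\square$$

## References

[1] A. Auddy and M. Yuan, *Perturbation bounds for (nearly) orthogonally decomposable tensors*, arXiv:2007.09024, 2020.

[2] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[3] P. Breiding and N. Vannieuwenhoven, *The condition number of Riemannian approximation problems*, SIAM J. Optim., 31 (2021), pp. 1049–1077.

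[4] P. Breiding and N. Vannieuwenhoven, *Sensitivity of low-rank matrix recovery*, Numer. Math., 152 (2022), pp. 725–759.

[5] L. De Lathauwer, *First-order perturbation analysis of the best rank-$(R_1,R_2,R_3)$ approximation of a tensor*, J. Chemometrics, 18 (2004), pp. 2–11.

[6] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[7] L. Eldén and B. Savas, *Perturbation theory and optimality conditions for the best multilinear rank approximation of a tensor*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1422–1450.

[8] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[9] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA, 75 (1978), pp. 4673–4674.

[10] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

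[11] G. Heidel and V. Schulz, *A Riemannian trust-region method for low-rank tensor completion*, Numer. Linear Algebra Appl., 25 (2018), e2175.

[12] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

[13] Y.-L. Jiang and X. Kong, *On the uniqueness and perturbation to the best rank-one approximation of a tensor*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 775–792.

[14] T. G. Kolda and B. W. Bader, *Tensor decompositions and applications*, SIAM Rev., 51 (2009), pp. 455–500.

[15] G. Leobacher and A. Steinicke, *Existence, uniqueness and regularity of the projection onto differentiable manifolds*, Ann. Global Anal. Geom., 60 (2021), pp. 559–587.

[16] Y. Luo, G. Raskutti, M. Yuan, and A. R. Zhang, *A sharp blockwise tensor perturbation bound for orthogonal iteration*, J. Mach. Learn. Res., 22 (2021); arXiv:2008.02437.

[17] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

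[18] T. Poston and I. Stewart, *Catastrophe Theory and Its Applications*, Pitman, London, 1978.

[19] P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT, 12 (1972), pp. 99–111.
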